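# The Gain Exponent of Data-Fused Control Through an Unknown Stable Linear Actuator

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known linear body is driven by an unknown, stable, linear time-invariant multivariable actuator of arbitrary order. The actuator has $H^\infty$ norm at most one, and a designer who knew it could regulate the body with effort at most $\gamma$. We study the best $\ell_2$-gain $\Gamma(\gamma)$ that one deterministic, unconstrained controller can guarantee for all such actuators. Assume that the modeled inputs can control every mode on the unit circle, and let $\kappa\ge1$ be the largest geometric multiplicity of an unstable mode that they cannot control. For large $\gamma$, we prove that $\log\Gamma(\gamma)$ has order $\gamma^{2\kappa/(\kappa+1)}$, up to a factor $(\log\gamma)^{(\kappa-1)/(\kappa+1)}$. The upper bound is attained by a predictive scheme that knows $\gamma$ and learns the actuator online. The lower bound holds even with exact measurements and a finite offline record of any length.

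**Index Terms.** Data-driven control, predictive control, adaptive control, fundamental limitations.

## I. Introduction

Predictive controllers can be built directly from measured trajectories [2], [3], with stability guarantees when the data are persistently exciting and the noise is small [4]. Hybrid schemes keep a physical model where one is available and use data for the rest [5]. The data-fused MPC of Gorbani et al. [1] does this for a flying robot, whose body is modeled and whose four turbines are not. Its analysis fixes the turbine order and the data record. Its best position tracking, however, comes from updating the data online as in [6], which that analysis does not cover.

This architecture raises a quantitative question: once the body is known, how much does it cost not to know the actuator? An answer should not depend on a guessed order, and it should cover several thrust channels that interact in unknown ways.

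Finite-gain adaptive control goes back to Cusumano and Poolla [7], and lower bounds for scalar plants appear in [8]. For black-box plants the cost is exponential in the state dimension [9], which is nearly attained for fully actuated systems [10]. Recent work treats finite model sets [11], single-input and scalar minimax problems [12], [13], and adaptive MPC with finitely many parameters [14]. Nonlinear control under unstructured uncertainty was studied in [15], [16]. To our knowledge, these works do not determine the optimal gain for a multivariable actuator of unbounded order.

In this paper we determine its growth exponent. If the actuator were known, the worst-case gain would be of order $\gamma$. When it is unknown, the gain is
$$\exp\big(\gamma^{\,2\kappa/(\kappa+1)+o(1)}\big),$$
where $\kappa$ is read from the Hautus test of the known subsystem. The possible exponents are $1,\ 4/3,\ 3/2,\ 8/5,\dots$, so repeated unstable modes make the cost super-exponential. The result concerns stable linear actuators, square-summable disturbances, deterministic unconstrained control, and bodies satisfying Assumption 1.

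Several tools are borrowed. Growing probes and restarts come from [9], [10]. We use Schur's algorithm [17] and standard Hardy space theory [18], and the lower bound is inspired by Hardy martingales [19]. The multivariable exponent comes from a staircase-shaped input, a procedure for renewing that input in closed loop, and a matching determinant inequality.

## II. Background and Setting

### A. Preliminaries and notation

A signal is a real sequence $f[0],f[1],\dots$, identified with $f(z)=\sum_k f[k]z^k$. Thus $z$ is the unit delay. We write $\mathbb D$ for the open unit disc, $e_i$ for the unit vectors, and $|\cdot|$ for the Euclidean or Frobenius norm. The $\ell_2$ norm is $\|f\|$, and $\|f\|_I$ is its restriction to a time interval $I$. The $H^\infty$ norm is $\|f\|_\infty$.

The notation $f=O(z^j)$ means that $f[k]=0$ for $k<j$. For vector signals, the Schwarz lemma then gives $|f(z)|\le\|f\|_\infty|z|^j$.

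For a list $\mathbf p=(p_0,\dots,p_{\ell-1})\in(-1,1)^\ell$ and $z,y\in\mathbb D$, define $\mathcal M_{\mathbf p}(z,y)=y_0\in\mathbb D$ by
$$y_\ell=y,\qquad y_j=\frac{p_j+zy_{j+1}}{1+p_jzy_{j+1}}.$$
This is Schur's recursion. It turns square-summable parameters into a bounded function, causally.

**Lemma 1 (Schur recursion).** *Let $0<\beta\le1/4$.*

1. *One has $\partial_y\mathcal M_{\mathbf p}=z^\ell\Omega(z,y)$ with $\Omega$ holomorphic. If $|\mathbf p|,|y|\le\beta$, then $|\Omega|\le2$ and $|\Omega-1|\le3\beta/\sqrt{1-|z|^2}$.*
2. *Let $f$ be a scalar signal with $\|f\|_\infty\le\beta$. For every $\ell$, one can write $f=\mathcal M_{\mathbf p}(z,\tilde f(z))$, where $\mathbf p$ has length $\ell$, $|\mathbf p|^2\le2\beta^2$, and $\|\tilde f\|_\infty<1$.*

*Proof.* 1) The chain rule gives the factor $z^\ell$ and $\Omega(0,y)=\prod(1-p_j^2)\ge1-\beta^2$. The Schwarz–Pick lemma in $y$, followed by the Schwarz lemma in $z$, gives $|\Omega|\le(1-\beta^2)^{-1}$. Hence
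$$\|\Omega(\cdot,y)-1\|^2\le(1-\beta^2)^{-2}-2(1-\beta^2)+1\le5\beta^2,$$
and Cauchy–Schwarz gives the pointwise bound.

2) Put $f_0=f$, $p_j=f_j(0)$ and $f_{j+1}=(f_j-p_j)/(z(1-p_jf_j))$. Each $f_j$ has $H^\infty$ norm below one. On the unit circle,
$$1-|f_j|^2=\frac{(1-p_j^2)(1-|f_{j+1}|^2)}{|1+p_jzf_{j+1}|^2}.$$
The logarithm of the denominator has mean zero. Averaging logarithms therefore gives $\sum p_j^2\le-\log(1-\beta^2)\le2\beta^2$. ∎

### B. Modeling and problem statement

We consider the unidirectional cascade of [1]:
$$\Sigma_1:\ x[k+1]=A_1x[k]+B_1u_1[k]+E_1y_2[k],\qquad \Sigma_2:\ y_2=Gu_2+d.\tag{1}$$
The matrices of $\Sigma_1$ are known. The real transfer matrix $G\in H^\infty$ has $m$ inputs and is unknown. The disturbance $d\in\ell_2$ includes the free response of the actuator. A *controller* is any deterministic rule that computes $u[k]=(u_1[k],u_2[k])$ from $x[0],\dots,x[k]$ and $y_2[0],\dots,y_2[k-1]$.

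The effort needed when $G$ is known is
$$\mu(G)=\sup_{|x[0]|\le1}\ \inf\{\|u_2\|:\ (1)\text{ holds with } d=0\text{ and } x,u\in\ell_2\}.$$
The admissible actuators are
$$\mathcal G_\gamma=\{G:\ \|G\|_\infty\le1,\ \mu(G)\le\gamma\}.$$
Neither an order nor a decay rate is prescribed.

**Assumption 1.**

1. The matrix $[\lambda I-A_1,\ B_1]$ has full row rank whenever $|\lambda|=1$.
2. Its largest row rank deficiency over $|\lambda|>1$, denoted $\kappa$, is at least one.
3. Some $G\in H^\infty$ has $\mu(G)<\infty$. ◁

**Remark 1.** If item 1 holds and $\kappa=0$, a fixed feedback for $u_1$ with $u_2=0$ has a gain independent of $\gamma$. Item 2 thus says that thrust is needed. Bodies with integrators are treated in Section IV.

**Problem 1.** Let $\Gamma(\gamma)$ be the infimum of the numbers $\Gamma$ for which one controller guarantees
$$\|x\|+\|u\|\le\Gamma\,(|x[0]|+\|d\|)\tag{2}$$
for all $G\in\mathcal G_\gamma$, all $x[0]$ and all $d\in\ell_2$. Determine the growth of $\Gamma(\gamma)$. ◁

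Below, $c$ and $C$ denote positive constants that depend only on $A_1,B_1,E_1$ and $m$, and $\gamma$ is sufficiently large in terms of these data.

## III. Main Results

**Theorem 1 (Gain exponent).** *Under Assumption 1, for all sufficiently large $\gamma$,*
$$c\,\gamma^{\frac{2\kappa}{\kappa+1}}\ \le\ \log\Gamma(\gamma)\ \le\ C\,\Phi(\gamma),\qquad \Phi(\gamma):=\gamma^{\frac{2\kappa}{\kappa+1}}(\log\gamma)^{\frac{\kappa-1}{\kappa+1}}.$$
*For every $N_0$, the lower bound already holds on a set of strictly causal finite impulse response (FIR) actuators that share their first $N_0$ Markov parameters.*

An offline experiment of length $N_0$, started from rest, cannot distinguish the members of that set. Subsections A–C prove the upper bound, and Subsection D proves the lower bound.

### A. Reduction to $\kappa$ inputs

Let $\Pi$ have orthonormal rows, with kernel equal to the stabilizable subspace of $(A_1,B_1)$. Then $\chi=\Pi x\in\mathbb R^n$ satisfies
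$$\chi[k+1]=A\chi[k]+v[k],\tag{3}$$
where $v=\Pi E_1Gu_2+w$ and $w=\Pi E_1d$. The sample $v[k]$ is known at time $k+1$.

All eigenvalues of $A$ lie outside the closed unit disc, and their largest geometric multiplicity is $\kappa$. The rational canonical form therefore provides $B_*\in\mathbb R^{n\times\kappa}$ with $(A,B_*)$ controllable.

Fix $u_1=K_1x$ with $A_1+B_1K_1$ Schur stable on $\ker\Pi$. Then $\|x\|+\|u_1\|\le C(|x[0]|+\|\chi\|+\|y_2\|)$, so it suffices to bound $\chi$ and $u_2$.

Let $F=A^{-1}$. Fix $\theta<1$ larger than its spectral radius, and write $\mathbb D_\theta=\{|z|\le\theta\}$. Define $\mathcal E(f)=\sum_kF^kf[k]$. For scalar $h$,
$$\mathcal E(hf)=h(F)\mathcal E(f),\qquad |h(F)|\le C\max_{\mathbb D_\theta}|h|.$$
The *remainder* of $h$ is the polynomial of least degree with the same value at $F$. Its $H^\infty$ norm is at most $C|h(F)|$.

For $v\in\ell_2$, solving (3) shows that
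$$\chi\text{ is bounded}\iff A\chi[0]+\mathcal E(v)=0,\quad\text{and then }\|\chi\|\le C\|v\|.\tag{4}$$
Put $\Theta=\mathcal E(\Pi E_1G)$. By (4), $1/\mu(G)$ is the $n$-th singular value of $[F\Theta,F^2\Theta,\dots]$. In particular, it is Lipschitz in $\Theta$.

If $G\in\mathcal G_\gamma$ were known, $w$ could be reconstructed with one step of delay. Canceling $\chi[0]$ and each $w[k]$ in (4) by the remainder of a minimum-energy input would then give a gain of at most $C\gamma$.

The core of the upper bound is the following statement.

**Proposition 1 (Normalized problem).** *Consider (3) with $v=gU+w$, where the input $U$ has $\kappa$ components. Suppose that the unknown $g$ and $w$ satisfy*
$$\|g\|_\infty\le C\gamma,\qquad|\mathcal E(g)-B_*|\le C/\gamma,\qquad|\chi[0]|+\|w\|\le1.$$
*Then one causal law guarantees $\|\chi\|+\|U\|\le e^{C\Phi(\gamma)}$.*

**Lemma 2 (Probing and restarts).** *Proposition 1 implies the upper bound of Theorem 1.*

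*Proof.* Suppose first that a bound $\sigma\ge|\chi[0]|+\|w\|$ is known. For $j=1,\dots,m$ in turn, apply the impulse $\sigma\gamma^{2j}e_j$ and wait $\lceil C\log\gamma\rceil$ steps. The disturbance and the earlier impulses contaminate the $j$-th response by at most $C\sigma\gamma^{2j-2}$ in $\ell_2$. The truncated responses thus give an estimate $\bar\Theta$ with $|\bar\Theta-\Theta|\le C\gamma^{-2}$.

The singular value associated with $\bar\Theta$ is at least $1/(2\gamma)$. Hence there is an $m\times\kappa$ signal $M$ with $\sum_kF^k\bar\Theta M[k]=B_*$ and $\|M\|\le C\gamma$. Replacing its entries by their remainders preserves this identity and gives $\|M\|_\infty\le C\gamma$.

Reset the clock, set $u_2=MU$, and include the remaining response to the probes in $w$. After division by $\gamma^C\sigma$, Proposition 1 applies with $g=\Pi E_1GM$. The whole procedure gives $\|\chi\|+\|u_2\|\le H\sigma$, where $H=e^{C\Phi(\gamma)}$.

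To remove the known bound, put $s_k=\|\chi\|_{[0,k]}+\|u_2\|_{[0,k)}$ and apply $u_2=0$ while $s_k=0$. A run started at time $k_0$ uses $\sigma=(2+|E_1|)s_{k_0}$, and treats the response to earlier inputs as a disturbance. This $\sigma$ is valid if $s_{k_0}\ge\|w\|$.

Abort the run at time $k$ if its next step is undefined or would give $\|\chi\|_{[k_0,k]}+\|u_2\|_{[k_0,k]}>H\sigma$. In that case apply $u_2[k]=0$ and restart at $k+1$.

Throughout a run, including its restart time, $s_k\le C(Hs_{k_0}+\|w\|)$. An aborted run has $s_{k_0}<\|w\|$, and the first run has $s_{k_0}\le|\chi[0]|+\|w\|$. Hence $s_k\le CH^2(|\chi[0]|+\|w\|)$ for all $k$. ∎

### B. Prediction and steering

We now work under the hypotheses of Proposition 1. A *plan at time $k$* is a signal $U\in H^\infty$ whose first $k$ samples are the inputs already applied. The controller solves the convex program
$$\begin{aligned}(g_k,w_k)=\arg\min_{g',w'}\ &\|g'\|^2+\|w'\|^2\\ \text{s.t. }\ &g'U+w'-v=O(z^k),\quad|\mathcal E(g')-B_*|\le\varepsilon.\end{aligned}\tag{5}$$
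The constant $\varepsilon\le1/4$ is fixed in Lemma 4. Program (5) plays the role of the online data update in [1].

The feasible sets are closed, convex and nested, and they contain $(g,w)$. Put $\delta_k=\|(g_{k+1},w_{k+1})-(g_k,w_k)\|$. By the projection inequality, the optimal value increases by at least $\delta_k^2$ at step $k$. Hence
$$\|(g_k,w_k)\|\le C\gamma,\qquad\sum_k\delta_k^2\le C\gamma^2.\tag{6}$$

The *defect* of a plan is its predicted violation of the terminal condition in (4):
$$\xi_k(U)=A^k\big(A\chi[0]+\mathcal E(g_kU+w_k)\big)=A\chi[k]+\sum_{i\ge0}F^i(g_kU+w_k)[k+i].\tag{7}$$
Changing the plan has the effect
$$\xi_k(U+z^kb)-\xi_k(U)=\sum_{i=1}^\kappa b_i(F)\,\mathcal E(g_k)e_i.\tag{8}$$
The effect of new data is controlled by the size of the plan after an arbitrary scalar filter.

**Lemma 3 (Prediction error).** *Let $U$ be a plan at time $k$. Let $h\in H^\infty$ be scalar with $|h-1|\le1/2$ on $\mathbb D_\theta$, and suppose $hU=V'+V''$ with $V''=O(z^{k+T})$. Then*
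$$|\xi_{k+1}(U)-A\xi_k(U)|\le C\delta_k\big(\|h\|+\|V'\|+\theta^T\|V''\|\big).\tag{9}$$

*Proof.* The signal $\Delta=(g_{k+1}-g_k)U+w_{k+1}-w_k$ is $O(z^k)$, and so is $h\Delta$. By Cauchy–Schwarz,
$$|(h\Delta)[k+i]|\le\delta_k\big(\|h\|+\|V'\|+\mathbf 1_{i\ge T}\|V''\|\big).$$
The vector on the left of (9) equals $A\,h(F)^{-1}\mathcal E(z^{-k}h\Delta)$. Summing against $|F^i|\le C\theta^i$ proves the claim. ∎

A *stage* with start time $t$, gain $a$ and residual $\omega$ is a bounded holomorphic map $\phi:\mathbb D\times\mathbb D^\kappa\to\mathbb C^\kappa$ with real Taylor coefficients and two properties.

- **(S1)** $\phi(\cdot,0)$ is a plan at time $t$, and $|\partial_y\phi(z,y)-az^tI|\le\varepsilon a|z|^t$ on $\mathbb D_\theta\times\mathbb D^\kappa$.
- **(S2)** At each time $k$ of the stage, every plan $\phi(z,Y(z))$, with $Y$ a signal mapping $\mathbb D$ into $\mathbb D^\kappa$, admits a decomposition as in Lemma 3 for which the bracket in (9) is at most $\omega$.

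Fix $K_2$ with $A(I+B_*K_2)$ Schur stable. The steering law keeps $\kappa$ lists $\mathbf q^1,\dots,\mathbf q^\kappa$, empty at time $t$. They define $Y_i=\mathcal M_{\mathbf q^i}(z,0)$ and the current plan $U_k=\phi(z,Y(z))$. Write $\xi_k=\xi_k(U_k)$.

At time $k$, the law appends the $i$-th entry of $q_k=K_2\xi_k/a$ to $\mathbf q^i$. This gives the new plan $U_{k+1}$, and the input $U_{k+1}[k]$ is applied.

**Lemma 4 (Steering).** *There are constants $\varepsilon,c_0>0$ with the following property. Put $B_k=|\xi_t|+\omega\|\delta\|_{[t,k)}$. The law is well defined until the first $k$ with $B_k>c_0a$, and $|\xi_k|\le CB_k$ up to and including that time. Moreover, $|\xi_k|\le a$ while $B_k\le c_0a$.*

*Proof.* Suppose $\|q\|_{[t,k]}\le\varepsilon$. By Lemma 1, the increment of $Y$ differs from $z^{k-t}q_k$ by at most $C\varepsilon|z|^{k-t}|q_k|$ on $\mathbb D_\theta$. By (S1),
$$U_{k+1}-U_k=z^kb,\qquad|b-aq_k|\le C\varepsilon a|q_k|\ \text{ on }\mathbb D_\theta.$$
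Thus past inputs are preserved. Equations (5), (8) and (9) give
$$|\xi_{k+1}-A(I+B_*K_2)\xi_k|\le C\varepsilon|\xi_k|+C\omega\delta_k.$$
For small $\varepsilon$, this recursion contracts in a fixed norm, so $\|\xi\|_{[t,k+1]}\le CB_{k+1}$. If $c_0$ is small and $B_{k+1}\le c_0a$, then $\|q\|_{[t,k+1]}\le\varepsilon$ and $|\xi_{k+1}|\le a$. The same bounds hold at time $t$ if $B_t\le c_0a$, so the claim follows by induction. ∎

### C. The proposed scheme

By Lemma 3, multiplying a plan by a scalar factor $e^Z$ costs little in prediction error, because $h$ can remove the factor. This yields only one cheap control direction. We spread the advantage over all $\kappa$ directions by modulating a staircase of impulses with ratio $\rho$. Each impulse steers one channel, and only the smaller impulses before it need compensation.

A staircase wears out as the compensation accumulates, and must then be replaced. We rehearse its replacement several times, so that the response to the last copy is accurately predictable.

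Set
$$\rho=(\gamma\log\gamma)^{-\frac1{\kappa+1}},\qquad\eta=\frac{c_1}{\gamma\rho},\qquad S=\frac{\rho^{-\kappa}}{\eta},$$
$$N=6\kappa+14,\qquad J=4N+4,\qquad\Lambda=\gamma^{2J},\qquad T=\lceil C_T\log\gamma\rceil.$$
The small constant $c_1$ is chosen below. Note that
$$c_1S=\gamma^2\rho^2\log\gamma=\Phi(\gamma).\tag{10}$$
Let $\exp_J$ be the Taylor polynomial of $\exp$ of degree $J$. Then $|\exp_J(\tau)|\le\Lambda$ for $|\tau|\le2S$.

Call a function *moderate* if its $H^\infty$ norm is at most $\gamma^C$, with $C$ independent of $C_T$. We choose $C_T$ last, so that $\theta^T$ times each moderate bound below is at most $1/\gamma$.

With $\pi_i=\Lambda^{2(i-\kappa-1)}$, define two staircases:
$$P=\sum_{i=1}^\kappa\pi_iz^{iT}e_i,\qquad Q=\sum_{i=1}^\kappa\rho^{\kappa-i}z^{(\kappa+i)T}e_i.$$
We use $Q$ for modulation and the much steeper $P$ for renewal. Note that $\|P+Q\|_\infty\le2$.

**Definition 1 (Ready state).** The controller is *ready* at time $t$ if its plan is
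$$U=Re^Z\big(V^-+z^s(P+Q)\big),\qquad Z=S\mathcal M_{\mathbf p}(z,0),$$
where $\mathbf p$ has length $\ell$, its first $T$ entries vanish, and
$$R\ge e^{2S},\qquad\|V^-\|_\infty\le\Lambda^{-2\kappa-4},\qquad|\xi_t(U)|\le R,$$
$$t=s+2\kappa T+\ell,\qquad\ell\ge2(4\kappa+N+1)T,\qquad t+T\le J\ell.\quad◁$$

Every exponent $Z$ used below satisfies $\|Z\|_\infty\le S$ and $Z=O(z^T)$. Hence $|e^{\pm Z}-1|\le2/\gamma$ on $\mathbb D_\theta$.

*Proof of Proposition 1.* After initialization, the scheme runs in cycles, each leading from one ready state to the next.

**Step 0: Initialization.** Take $R=e^{2S}$, $s=0$, $\ell=2(4\kappa+N+1)T$ and $\mathbf p=0$. Let $-V^-$ be the entrywise remainder of $P+Q$. Then $\|V^-\|_\infty\le C\theta^T$, and $\mathcal E(g_kU)=0$ for every $k$.

Apply this plan unchanged until $t=2\kappa T+\ell$. By (6) and (7), $|\xi_t|\le C\gamma|A^t|$. This is polynomial in $\gamma$, hence at most $R$, so the controller is ready.

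**Step 1: Modulation.** In a ready state, define for $0\le j\le\kappa$
$$f_j(z,y)=\eta\sum_{i\le j}\rho^{i-1}z^{(\kappa-i)T}y_i,\qquad Z_j=S\mathcal M_{\mathbf p}(z,f_j).$$
Use the stage $\phi=Re^{Z_\kappa}V$, where
$$V=\exp_J(Z_0-Z_\kappa)\,(V^-+z^sP)+\sum_{j=1}^\kappa\rho^{\kappa-j}z^{s+(\kappa+j)T}(1+Z_j-Z_\kappa)e_j.\tag{11}$$
At $y=0$ this is the current plan.

We have $|f_j|\le2\eta$, and $\eta\to0$ as $\gamma\to\infty$. Assume for now that $|\mathbf p|$ is below a constant small enough for Lemma 1 to give $|\Omega-1|\le\varepsilon/(4\kappa)$ on $\mathbb D_\theta$.

Lemma 1 gives $Z_j-Z_\kappa=O(z^\ell)$ and
$$|Z_j-Z_\kappa|\le4S\eta\rho^j=4\rho^{j-\kappa}.$$
Hence $|V|\le1+5\kappa$. With $h=e^{-Z_\kappa}$ and $V''=0$, property (S2) holds at all times with $\omega=(2+5\kappa)R$.

For (S1), write $\partial_i=\partial/\partial y_i$ and differentiate:
$$\begin{aligned}\frac{\partial_i\phi}{Re^{Z_\kappa}}={}&\frac{(Z_0-Z_\kappa)^J}{J!}\,\partial_iZ_\kappa\,(V^-+z^sP)\\&+\sum_j\rho^{\kappa-j}z^{s+(\kappa+j)T}\big(\partial_iZ_j+(Z_j-Z_\kappa)\partial_iZ_\kappa\big)e_j.\end{aligned}$$
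Here $\partial_iZ_j=0$ for $j<i$, and otherwise
$$\partial_iZ_j=\rho^{i-1-\kappa}z^{\ell+(\kappa-i)T}\Omega(z,f_j).$$
The term $\partial_iZ_j$ with $j=i$ contributes $\rho^{-1}z^t\Omega e_i$. All other contributions are moderate and $O(z^{t+T})$, because $\ell\ge\kappa T$ and $J\ell\ge t+T$. Thus (S1) holds with $a=R/\rho$.

Run this stage until the first time $t_0$ with $B_{t_0}>c_0a$, or forever if there is none. If it ends, then $\|\delta\|_{[t,t_0)}\ge c/\rho$ and $|\xi_{t_0}|\le C\gamma R$. By (6),
$$\text{at most }C_1\gamma^2\rho^2\text{ modulation stages end},\tag{12}$$
where $C_1$ does not depend on $c_1$.

**Step 2: Truncation.** Put $L=t_0-s\ge\ell$, and define
$$\ell'=2L-(4\kappa+N+1)T,\qquad t_1=t_0+L-(\kappa+1)T,$$
$$t_{r+1}=t_r+2L-(2\kappa+r+1)T\quad(1\le r\le N).$$
Then
$$\ell'\ge\tfrac32L,\qquad t_{N+1}=t_N+2\kappa T+\ell',\qquad t_{N+1}+T\le(J+2N+2)L\le J\ell'.\tag{13}$$

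Evaluate $f_\kappa$, $Z_\kappa$ and $V$ at the final $Y$ of Step 1. Apply item 2 of Lemma 1 to $f_\kappa$ with length $\ell'-\ell$, and append the resulting list to $\mathbf p$. This gives $\mathbf p'$ with $|\mathbf p'|^2\le|\mathbf p|^2+8\eta^2$.

By (12) and induction over the cycles, $|\mathbf p|^2\le8C_1c_1^2$ at all times. A small choice of $c_1$ therefore justifies the assumption in Step 1.

Let $Z'=S\mathcal M_{\mathbf p'}(z,0)$, so that $Z'-Z_\kappa=O(z^{\ell'})$. Replace the plan by
$$Re^{Z'}V_0,\qquad V_0=\exp_J(Z_\kappa-Z')\,V.$$
On $\mathbb D_\theta$, the plan changes by at most $R\gamma^C|z|^{(J+1)\ell'}$. By (13) and (8), past inputs are preserved and the defect remains at most $C\gamma R$.

Moreover, $\|V_0\|_\infty\le\Lambda^2$. Both $\exp_J$ factors are $1+O(z^\ell)$, so (11) gives
$$V_0=\tilde V^-+z^sP+O(z^{s+(\kappa+1)T}),\qquad\|\tilde V^-\|_\infty\le\Lambda^{-2\kappa-2},\tag{14}$$
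where $\tilde V^-$ is $V^-$ times those two factors.

**Step 3: Renewal.** For $r=0,\dots,N$, we run a stage on $[t_r,t_{r+1})$, starting from a plan $Re^{Z'}V_r$. Its *template* is $W=V_0$ for $r=0$ and $W=V_1$ for $r\ge1$. Stage 0 serves to lengthen the part of the template that has already been applied.

Since $V_1-V_0=O(z^{t_0})$, both templates have the form (14). Define
$$W_i=W-\tilde V^--\sum_{j<i}\pi_jz^{s+jT}e_j.$$
Then
$$W_i=\pi_iz^{s+iT}e_i+O(z^{s+(i+1)T}),\qquad\|W-W_i\|_\infty\le2\Lambda^{-2}\pi_i.\tag{15}$$

Put $b_0=0$ and $a_0=\Lambda^4$. For $r\ge1$, put $b_r=\Lambda^{2Nr}$ and $a_r=b_r\Lambda^{2-r}$. Stage $r$ is $\phi=Re^{Z'}V$, where now
$$V=V_r+b_rz^{t_r}(P+Q)+\sum_i\zeta_iW_i,\qquad\zeta_i=a_r\pi_i^{-1}z^{t_r-s-iT}y_i.\tag{16}$$
Its final $V$ is $V_{r+1}$. We prove by induction that, just before stage $r$,
$$\|V_r\|_\infty\le a_r\Lambda^{-2},\qquad|\xi_{t_r}|\le Ra_r\Lambda^{-2}.\tag{17}$$
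Step 2 gives this for $r=0$.

All functions in (16) are moderate. By (15), (S1) holds with gain $Ra_r$. Since $P+Q=O(z^T)$, inserting the new staircase changes the defect by at most $R$.

For (S2), put $\zeta=\sum_i\zeta_i$ and $D_r=V_r+\sum_i\zeta_i(W_i-W)$. By (15) and (17), $\|D_r\|_\infty\le Ca_r\Lambda^{-2}$. We have the identity
$$(1-\zeta)V=b_rz^{t_r}(P+Q)+D_r-\zeta(V-W).\tag{18}$$
Here $\zeta=O(z^{t_r-s-\kappa T})$, while $V-W$ is $O(z^{t_0})$ for $r=0$ and $O(z^{t_1})$ otherwise. The last term of (18) is therefore $O(z^{t_{r+1}+T})$.

For $r\le1$, take $\tilde h=1-\zeta$. The first two terms on the right of (18) have norm at most $Ca_r/\Lambda$.

For $r\ge2$, we also subtract the previous rehearsal. Let $\zeta^-$ and $D_{r-1}$ be the final values from stage $r-1$, and take
$$\tilde h=1-\zeta-\Lambda^{2N}z^{t_r-t_{r-1}}(1-\zeta^-).$$
Apply (18) to both stages, using $V-V_r=O(z^{t_r})$ and $t_r-t_{r-1}=t_{r+1}-t_r+T$. The two staircases cancel:
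$$\tilde hV=D_r-\Lambda^{2N}z^{t_r-t_{r-1}}D_{r-1}+O(z^{t_{r+1}+T}).$$
Since $\Lambda^{2N}a_{r-1}=\Lambda a_r$, the two explicit terms again have norm at most $Ca_r/\Lambda$.

In every case, $\tilde h-1$ is moderate and $O(z^T)$, and the $O(z^{t_{r+1}+T})$ term is moderate. Also, $h=e^{-Z'}\tilde h$ has $\|h\|\le\gamma^Ce^S\le R$. Thus (S2) holds with $\omega=CRa_r/\Lambda$. By (6),
$$B_k\le C\gamma Ra_r/\Lambda\le c_0Ra_r$$
throughout the stage. It therefore runs to completion and ends with $|\xi_{t_{r+1}}|\le Ra_r$.

Equation (16) now gives $\|V_1\|_\infty\le\Lambda^{2\kappa+7}$ and, for $r\ge1$,
$$\|V_{r+1}-b_rz^{t_r}(P+Q)\|_\infty\le a_r\Lambda^{4\kappa+8}.\tag{19}$$
Since $a_{r+1}\Lambda^{-2}\ge\Lambda^{(2r+1)N}$ for $r<N$, this proves (17) for $r+1$.

For $r=N$, the right side of (19) equals $b_N\Lambda^{-2\kappa-4}$, and $a_N\le b_N$. Together with (13), this shows that the controller is ready at time $t_{N+1}$, with parameters
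$$R'=\Lambda^{2N^2}R,\qquad s'=t_N,\qquad\ell',\qquad\mathbf p'.$$

**Step 4: The gain.** By (12), some modulation stage runs forever. Every completed cycle multiplies $R$ by $\gamma^C$. Hence, by (10), every plan satisfies
$$\log\|U\|_\infty\le3S+C(1+\gamma^2\rho^2)\log\gamma\le C\Phi(\gamma).$$
Each finite prefix of the applied input is a prefix of a plan, so its $\ell_2$ norm is at most $e^{C\Phi(\gamma)}$.

The defects are bounded during the last stage. Equations (6) and (7) then show that $\chi$ is bounded. Finally, (4) gives $\|\chi\|\le C(\gamma\|U\|+1)$. ∎

### D. A matching lower bound

The adversary repeatedly adds a small, long-delayed echo to the actuator. The controller must be able to answer it in any of $\kappa$ directions. Only one direction, the one parallel to its current input, is cheap.

**Proposition 2 (Lower bound).** *Under Assumption 1, for large $\gamma$ and every $N_0$, there is a set of strictly causal FIR actuators in $\mathcal G_\gamma$, sharing their first $N_0$ Markov parameters, on which (2) forces $\log\Gamma\ge c\gamma^{2\kappa/(\kappa+1)}$.*

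*Proof.* Fix a controller with finite gain $\Gamma\ge1$ on the set defined in Step 1. Throughout, $x[0]=0$ and $u$ stands for $u_2$.

**Step 1: The actuators.** Choose $|\lambda|>1$ and a complex matrix $\mathsf L$ with $\kappa$ independent rows such that $\mathsf LA_1=\lambda\mathsf L$ and $\mathsf LB_1=0$. With $z_*=1/\lambda$, every $\ell_2$ trajectory satisfies
$$\mathsf LE_1y_2(z_*)=0.\tag{20}$$
Item 3 of Assumption 1 forces $\operatorname{rank}\mathsf LE_1=\kappa$. After relabeling, its first $\kappa$ columns are independent.

By delaying, truncating and scaling an actuator with finite $\mu$, we obtain a strictly causal FIR $G^0$ with $\mu(G^0)=\gamma/2$ and $\|G^0\|_\infty\le C/\gamma$. We use the actuators $G=G^0+H/2$, where $H$ is a real polynomial matrix with $H=O(z^{N_0})$ and $|H|<1$ on the unit circle. After increasing $N_0$ if necessary, all of them lie in $\mathcal G_\gamma$ and satisfy $|G(z_*)|\le C/\gamma$.

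Let $m_r$ be the harmonic measure at $z_*$ of the circle of radius $r$. For $r$ near one, its density with respect to normalized arc length is at most $C$.

Starting from $H=0$ and $d=0$, we perform $M$ rounds. Here $M$ is large in terms of $\Gamma$ and $\gamma$, and $\delta=M^{-1/2}$. With $\varrho=1-|H|^2$ on the unit circle, we maintain after $j$ rounds
$$\|d\|^2\le2j\delta^2,\qquad\int\log\varrho\,dm_1\ge-11j\delta^2.\tag{21}$$
In particular, the closed-loop input always satisfies $\|u\|\le2\Gamma$.

**Step 2: Hidden echoes.** Let $u$ be the entire closed-loop input for the current pair $(H,d)$. Let $\varphi\in H^2$ be the outer function with $\varphi(0)>0$ and boundary modulus $\delta\varrho\sqrt{1+|u|^2}$ [18, Ch. II]. This modulus is invariant under conjugation, so $\varphi$ has real coefficients. By (21),
$$|\varphi(z_*)|^2\ge c\,\delta^2\exp\int\log(1+|u|^2)\,dm_1.\tag{22}$$

On the circle, the row vector $\varphi u^*/(\varrho(1+|u|^2))$ has norm at most $\delta$ and real Fourier coefficients. Let $D$ be $\varrho$ times one of its Fejér means. Then $D$ is a trigonometric polynomial with $|D|\le\delta\varrho$.

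As the order of the mean grows, $q=\varphi-Du$ tends in $L^2$ to $\varphi/(1+|u|^2)$, by dominated convergence. Fix the order so that $\|q\|\le2\delta$.

For a large delay $\tau$ and $i=1,\dots,\kappa$, consider
$$H_i=H+z^\tau e_iD,\qquad d_i=d+\tfrac12z^\tau q\,e_i,\qquad G_i=G^0+H_i/2.$$
Below, $o(1)$ refers to $\tau\to\infty$.

By the Riemann–Lebesgue lemma, $\|d_i\|^2\le\|d\|^2+\delta^2+o(1)$. Likewise, $1-|H_i|^2=\varrho(1-X)$, where $|X|\le3\delta$ and $\int X\,dm_1\le\delta^2+o(1)$. Since $\log(1-X)\ge-X-X^2$, each candidate is admissible and satisfies (21) for $j+1$ when $\tau$ is large.

By construction,
$$G_iu+d_i=Gu+d+\tfrac12z^\tau\varphi\,e_i.$$
The controller therefore observes no change before time $\tau$. Its new input is $u^i=u+z^\tau b_i$, where $\|b_i\|\le4\Gamma$. Subtracting the two instances of (20) gives
$$\mathsf LE_1G_i(z_*)\,b_i(z_*)=-\tfrac12\varphi(z_*)\,\mathsf LE_1e_i.$$
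Now $G_i(z_*)=G(z_*)+o(1)$ and $|G(z_*)|\le C/\gamma$. Taking determinants gives, for large $\tau$,
$$|b_1(z_*)\wedge\dots\wedge b_\kappa(z_*)|\ge(c\gamma|\varphi(z_*)|)^\kappa.\tag{23}$$

**Step 3: A potential.** Put $\sigma=\log(e+4\Gamma^2)$. For $\upsilon\in\mathbb C^m$, define
$$\psi(\upsilon)=\log^2(e+|\upsilon|^2)+\sigma\log(1+|\upsilon|^2).$$
Let $\langle\cdot\rangle_r$ denote the mean over $|z|=r$, and set
$$\Psi(u)=\langle\psi(u)\rangle_1+\|u\|^2/\Gamma^2.$$
Both terms of $\psi$ are concave in $|\upsilon|^2$. Jensen's inequality thus gives $0\le\Psi(u)\le6\sigma^2$ whenever $\|u\|\le2\Gamma$.

Let $\mathcal L_\upsilon$ be the Hermitian form $\partial\bar\partial\psi(\upsilon)$. For a function $f(s)$ of $s=|\upsilon|^2$, this form has eigenvalue $f'+sf''$ along $\upsilon$ and $f'$ on the orthogonal complement. Hence one eigenvalue of $\mathcal L_\upsilon$ is at least $1/(2(1+s))$, and all others are at least $\sigma/(1+s)$. Hadamard's inequality and the Cauchy–Binet formula give
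$$\prod_{i=1}^\kappa\mathcal L_\upsilon(v_i)\ge\frac{\sigma^{\kappa-1}\,|v_1\wedge\dots\wedge v_\kappa|^2}{2(1+|\upsilon|^2)^\kappa}.\tag{24}$$
The form $\mathcal L_\upsilon$ is uniformly bounded, and the third derivatives of $\psi$ are at most $C_\sigma/(1+|\upsilon|^2)$. Here $C_\sigma$ may also depend on $\sigma$. Integration along a segment yields
$$\mathcal L_{\upsilon'}\succeq e^{-C_\sigma|\upsilon'-\upsilon|}\mathcal L_\upsilon.\tag{25}$$

**Step 4: Each round raises the potential.** The function $\psi(u^i)$ is subharmonic, with Laplacian $4\mathcal L_{u^i}((u^i)')$. Its circular means increase with the radius, and $u^i\to u$ locally uniformly. Therefore
$$\langle\psi(u^i)\rangle_{1-1/\tau}\ge\langle\psi(u)\rangle_1-o(1).$$

Write $(u^i)'=u'+\tau z^{\tau-1}\tilde b_i$, where $\tilde b_i=b_i+zb_i'/\tau$. For $r\in[1-2/\tau,1-1/\tau]$, we have $r^\tau\ge c$. We also have $\langle|u'|^2\rangle_r=o(\tau^2)$ uniformly on this interval, because $u\in H^2$. Green's formula now gives
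$$\langle\psi(u^i)\rangle_1-\langle\psi(u)\rangle_1\ge c\,\tau\int_{1-2/\tau}^{1-1/\tau}\langle\mathcal L_{u^i}(\tilde b_i)\rangle_r\,dr-o(1).\tag{26}$$

Let $B=\max_i\|b_i\|$. The arithmetic–geometric mean inequality, Jensen's inequality, (24) and (25) give
$$\begin{aligned}\sum_i\langle\mathcal L_{u^i}(\tilde b_i)\rangle_r&\ge c\exp\Big(\frac1\kappa\int\sum_i\log\mathcal L_{u^i}(\tilde b_i)\,dm_r\Big)\\&\ge c\,e^{-C_\sigma B}\sigma^{\frac{\kappa-1}\kappa}\exp\int\Big(\frac2\kappa\log|\tilde b_1\wedge\dots\wedge\tilde b_\kappa|-\log(1+|u|^2)\Big)dm_r.\end{aligned}$$

Both logarithms in the last integral are subharmonic. The integral of the first is at least its value at $z_*$, where $\tilde b_i(z_*)=b_i(z_*)+o(1)$. The integral of the second is at most its integral against $m_1$. By (22) and (23), the last expression is at least $c\,e^{-C_\sigma B}\sigma^{(\kappa-1)/\kappa}\gamma^2\delta^2$.

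Since $\|u^i\|^2=\|u\|^2+\|b_i\|^2+o(1)$, (26) yields
$$\sum_i\big(\Psi(u^i)-\Psi(u)\big)\ge c\,e^{-C_\sigma B}\sigma^{\frac{\kappa-1}\kappa}\frac{\gamma^2}M+\frac{B^2}{\Gamma^2}-o(1).$$
If $B\le1/C_\sigma$, use the first term. Otherwise the second term is at least $(C_\sigma\Gamma)^{-2}$, which exceeds $\sigma\gamma^2/M$ for large $M$. In both cases, some $i$ and some large $\tau$ increase $\Psi$ by at least $c\,\sigma^{(\kappa-1)/\kappa}\gamma^2/M$. We keep that candidate.

After $M$ rounds,
$$6\sigma^2\ge c\,\sigma^{(\kappa-1)/\kappa}\gamma^2.$$
Thus $\sigma\ge c\gamma^{2\kappa/(\kappa+1)}$, which proves the proposition and completes the proof of Theorem 1. ∎

**Remark 2.** The controller of the upper bound measures only $x$, and its analysis allows any $w\in\ell_2$. The bound therefore persists under $\ell_2$ process disturbances and $\ell_2$ noise on $x$, with their norms added to the right side of (2). Indeed, the measured state obeys the body equation with one more $\ell_2$ disturbance.

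## IV. Case Study: A Body with Several Thrust Axes

### A. Repeated unstable axes

Consider four unstable axes driven only by four thrusters with unknown interaction:
$$x[k+1]=\operatorname{diag}(\lambda_1,\dots,\lambda_4)\,x[k]+y_2[k],\qquad\lambda_i>1.$$
Assumption 1 holds, and $\kappa$ is the largest number of equal $\lambda_i$.

| Body | $\kappa$ | $\lim_{\gamma\to\infty}\log\log\Gamma(\gamma)/\log\gamma$ |
|---|---|---|
| All axes distinct | 1 | 1 |
| Two equal axes | 2 | 4/3 |
| Three equal axes | 3 | 3/2 |
| Four equal axes | 4 | 8/5 |

With a known actuator, the worst-case gain is of order $\gamma$ in every row. The effect of symmetry on the growth rate comes entirely from having to learn the actuator. The constants are not uniform as distinct eigenvalues merge.

### B. Integrators and bounded disturbances

The momentum dynamics of a flying robot have modes on the unit circle. Exponential weighting extends the upper bound to such bodies, provided a decay rate for the actuator is known.

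**Corollary 1 (Practical exponential stability).** *Fix $0<\varsigma<1$, and suppose that $(A_1,B_1,E_1)/\varsigma$ satisfies Assumption 1. Define $\kappa$, $\mathcal G_\gamma$ and the constants for this scaled body. For large $\gamma$, one controller guarantees*
$$|x[k]|+|u[k]|\le e^{C\Phi(\gamma)}\Big(\varsigma^k|x[0]|+\frac{\sup_j|d[j]|}{\sqrt{1-\varsigma^2}}\Big)$$
*for all bounded $d$ and all actuators with $G(z/\varsigma)\in\mathcal G_\gamma$.*

*Proof.* After multiplication by $\varsigma^{-k}$, the signals satisfy (1) with the scaled body and the actuator $G(z/\varsigma)$. By causality, $d$ may be set to zero from time $k$ on. Apply Theorem 1 and multiply by $\varsigma^k$. ∎

## V. Conclusion

For a known body satisfying Assumption 1 and an unknown stable linear actuator, the optimal deterministic gain has growth exponent $2\kappa/(\kappa+1)$. The exponent depends only on the multiplicity of the unstable modes that require the actuator. The upper bound needs no actuator order, and no finite offline record improves the worst-case exponent.

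For $\kappa\ge2$, a factor $(\log\gamma)^{(\kappa-1)/(\kappa+1)}$ separates the two bounds on $\log\Gamma$. The controller has unbounded memory and very large constants, so it establishes what is achievable and is not a real-time design. Nonlinear actuators, active constraints, and unit-circle modes without a known actuator decay rate are not covered.
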